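# Lowpass Data and Bandlimited Mixers: The Exact Resolution Limit in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of $L$ mixers followed by lowpass filters can reveal frequencies outside the passband. We determine how far the band can be widened when the mixing functions are themselves bandlimited, as in structured illumination microscopy. Let the passband be a symmetric convex body $K\subset\mathbb R^d$, and let the mixing functions be known, bounded and bandlimited to $\kappa K$. We seek the supremum of the gains $R$ for which suitable mixers allow stable recovery of all finite-energy signals bandlimited to $RK$. For $L\ge 2^d$ this supremum is $\min\{L^{1/d},1+\kappa\}$. In the plane we determine it for every $L$ and every $\kappa$. For $\kappa=1$, the planar limits with one, two, three and four channels are $1,\sqrt2,\sqrt3$ and $2$. For $\kappa<1$, an unavoidable redundancy between channels can lower the limit, and we compute this loss exactly in the plane. Every gain below the limit is reached by positive periodic mixers. Stability means the existence of a positive lower bound, whose size we do not estimate.

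## I. Introduction

An instrument with a fixed passband can measure higher frequencies if the signal is first multiplied by a known waveform. Eldar and Pohl [1] studied this principle for shift-invariant signals. They showed that filtering before the lowpass stage gains nothing, whereas a bank of periodic mixers can lower the cutoff needed in each channel. The same architecture underlies the modulated wideband converter [2]. In optics it is structured illumination microscopy [3], where the mixing function is a light pattern and each channel is one exposure.

A physical mixing function has limited bandwidth. In a microscope the pattern usually passes through the same lens as the image, so its bandwidth is about that of the filter. If the mixer band is $\kappa$ times the passband, no frequency beyond $1+\kappa$ times the cutoff reaches the output. Moreover, $L$ channels in $d$ dimensions carry only enough degrees of freedom for a gain of $L^{1/d}$. It is not clear that these bounds can be approached. Translates of a circular passband do not tile the plane, and each harmonic of a mixer shifts the whole spectrum at once.

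The goal of this paper is to find the true limit for symmetric convex passbands. After formulating the problem in Section II, we state the answer in Section III and prove the upper bounds, which hold also for nonperiodic mixers. The answer covers all parameters in one and two dimensions, and all $L\ge2^d$ in higher dimensions. Section IV gives the recovery algorithm and shows that it suffices to make a certain matrix almost injective. We achieve this for $L\ge 2^d$ in Section V, using the Brunn–Minkowski inequality, and for two and three planar channels in Section VI. Section VII lists what remains open.

The count of degrees of freedom goes back to Lukosz [4] in optics and to Landau [5] in sampling. The factor $1+\kappa$ is classical; see [3] and the analysis in [6]. Standard planar structured illumination uses nine exposures. Reconstructions from three or four exposures have been reported, and the least possible number has been discussed, in [7]–[9]. To our knowledge, it had not been proved that four exposures reach every gain below two on a disk, and the limits for two and three exposures were not known.

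The matrices that arise describe multiplication by generic polynomials. When all frequency sets are simplices and the products are not truncated, their rank is the subject of Fröberg's conjecture [10]. Anick [11] settled the planar case, and [12], [13] contain further results. Here we need general convex sets and truncated products. We do not use those theorems, although Anick's theorem combined with Proposition 5 would give another route to the planar case $L\ge4$. Borrowed techniques are credited where they appear.

## II. Problem Formulation

### A. Notations

The Fourier transform of $x\in L^2(\mathbb R^d)$ is $\hat x(\omega)=\int x(t)e^{-j2\pi\omega\cdot t}\,dt$. We write $PW(S)$ for the functions in $L^2$ with spectrum in $S$, and $P_S$ for the orthogonal projection onto $PW(S)$. We put $r_+=\max\{r,0\}$.

Throughout, $K=-K$ is a compact convex subset of $\mathbb R^d$ with nonempty interior. For a large real parameter $M$ and $r>0$, let
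$$[r]=\mathbb Z^d\cap MrK .$$
Then $[r]+[s]\subset[r+s]$, and
$$|[r]|=\operatorname{vol}(K)\,r^dM^d+O(M^{d-1}).\tag{1}$$
The space $\mathbb C^{[r]}$ consists of the sequences on $\mathbb Z^d$ that vanish outside $[r]$. Constants in $O(\cdot)$ depend only on the parameters held fixed as $M\to\infty$.

The *leading index* of a nonzero finitely supported sequence is the lexicographically smallest point of its support. Leading indices add under convolution. Sequences with distinct leading indices are linearly independent. A space of dimension $k$ has exactly $k$ leading indices.

We use elementary facts on the dimension of complex algebraic sets. We also use that a lower bound on the rank of a matrix is a Zariski open condition, and that two nonempty Zariski open subsets of an irreducible variety intersect.

### B. Problem Formulation

Fix $\kappa>0$. The mixing functions $p_1,\dots,p_L\in L^\infty(\mathbb R^d)$ are known, and their distributional Fourier transforms are supported in $\kappa K$. We observe
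$$y_\ell=P_K(p_\ell x),\qquad 1\le \ell\le L .$$
A gain $R>0$ is *achievable* if there are such mixers and a constant $\alpha>0$ with
$$\sum_{\ell=1}^L\|y_\ell\|^2\ge\alpha\|x\|^2\quad\text{for all }x\in PW(RK).\tag{2}$$
The corresponding upper bound holds because the mixers are bounded. Our object is
$$R^*(L,\kappa)=\sup\{R: R\text{ is achievable}\}.$$
No sparsity or positivity of $x$ is assumed. Mixers satisfying (2) serve simultaneously for all shift-invariant spaces whose generators are bandlimited to $RK$.

*Example 1.* Let $K$ be the unit disk and $\kappa=1$. If each mixer is one complex exponential, the channels observe $L$ translates of $K$. Four unit disks cover a disk of radius at most $\sqrt2$, well short of the bound $2$. The standard nine exposures use sinusoids in three directions. They observe $K$ and six translates centered on its boundary, which cover a centered disk of radius only $\sqrt3$.

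## III. Recovery Conditions

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a symmetric convex body and let $\kappa>0$.*

*(a) For every $L$,*
$$R^*(L,\kappa)\le\min\{L^{1/d},\,1+\kappa\}.$$
*Equality holds if $L=1$ or $L\ge 2^d$.*

*(b) If $d=2$, the two remaining cases are*
$$R^*(2,\kappa)=\sqrt{2-(1-\kappa)_+^2},\qquad
R^*(3,\kappa)=\begin{cases}1+\kappa,&\kappa\le\frac12,\\[2pt] \sqrt{3-3(1-\kappa)_+^2},&\kappa\ge\frac12.\end{cases}$$

*(c) For all $d$, $L$ and $R<R^*(L,\kappa)$ there is an $M$ such that (2) holds for almost every $L$-tuple of real $M\mathbb Z^d$-periodic mixers with spectrum in $\kappa K$. In particular, the mixers can be chosen strictly positive.*

None of the values in (a) and (b) depends on the shape of $K$.

*Example 2.* In the setting of Example 1, four exposures reach every gain below $2$. Three exposures reach every gain below $\sqrt3$ and none above it. For general $\kappa$, the least number of planar channels with $R^*=1+\kappa$ is
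$$3\ \text{ if }\kappa\le\tfrac12,\qquad 4\ \text{ if }\tfrac12<\kappa\le1,\qquad\lceil(1+\kappa)^2\rceil\ \text{ if }\kappa\ge1 .$$
Two channels never suffice for this, however small $\kappa$ is, although the count of degrees of freedom would allow it for $\kappa\le\sqrt2-1$.

### A. Reduction to a Finite Matrix

Let $a,b,c>0$. A tuple $\beta=(\beta_1,\dots,\beta_L)$ with $\beta_\ell\in\mathbb C^{[b]}$ defines periodic mixers
$$p_\ell(t)=\sum_{\gamma\in[b]}\beta_\ell(\gamma)e^{-j2\pi\gamma\cdot t/M}.\tag{3}$$
Let $G_\beta(a,b,c)$ be the matrix that maps $u\in\mathbb C^{[c]}$ to the numbers
$$\sum_{\gamma\in[b]}\beta_\ell(\gamma)\,u(\eta+\gamma),\qquad \eta\in[a],\quad 1\le\ell\le L.\tag{4}$$
Its entry in row $(\ell,\eta)$ and column $\xi$ is $\beta_\ell(\xi-\eta)$. Put
$$\nu_M(a,b,c)=\min_\beta\,\dim\ker G_\beta(a,b,c).$$
We call $(a,b,c)$ *admissible* if $\liminf_{M\to\infty}\nu_M(a,b,c)/M^d=0$. Admissibility is preserved when $a$ or $b$ is increased, when $c$ is decreased, and when all three are multiplied by the same positive factor.

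**Proposition 1.** *If $R$ is achievable and $0<\varepsilon<R$, then $(1+\varepsilon,\kappa+\varepsilon,R-\varepsilon)$ is admissible.*

*Proof.* We periodize mixers $p_\ell$ that satisfy (2). Fix a Schwartz function $\varphi$ with $\int\varphi=1$ and spectrum in $\varepsilon K$. Let $Q=[0,M)^d$, and let $Q(r)$ be the set of its points at distance at least $r$ from its boundary. Put
$$\chi=1_Q*\varphi,\qquad \chi_0=1_{Q(\sqrt M)}*\varphi,\qquad \tau=\int_{|t|\ge\sqrt M/2}|\varphi(t)|\,dt .$$
Then $\tau\to0$ as $M\to\infty$. The functions
$$\tilde p_\ell(t)=\sum_{k\in\mathbb Z^d}(p_\ell\chi)(t-Mk)$$
have the form (3) with $b=\kappa+\varepsilon$, and they are bounded by $\|p_\ell\|_\infty\|\varphi\|_1$. Let $\beta$ be their coefficients.

On $Q(\sqrt M/2)$ we have $|p_\ell-\tilde p_\ell|\le2\tau\|p_\ell\|_\infty$. For any $t$, the sum of $|\chi_0(t+Mk)|$ over those $k$ with $t+Mk\notin Q(\sqrt M/2)$ is at most $\tau$. Hence $e_\ell=(p_\ell-\tilde p_\ell)\chi_0$ satisfies
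$$\operatorname*{ess\,sup}_t\sum_k|e_\ell(t+Mk)|=O(\tau).\tag{5}$$

Let $u\in\ker G_\beta(1+\varepsilon,\kappa+\varepsilon,R-\varepsilon)$ and $f(t)=\sum_\xi u(\xi)e^{j2\pi\xi\cdot t/M}$. By (4), $\tilde p_\ell f$ has no frequency in $(1+\varepsilon)K$, so $P_K(\tilde p_\ell f\chi_0)=0$. Since $f\chi_0\in PW(RK)$, (2) and (5) give
$$\alpha\|f\chi_0\|^2\le\sum_\ell\|e_\ell f\|^2=O(\tau^2)\,\|f\|^2_{L^2(Q)} .$$
On $Q(2\sqrt M)$ we have $|\chi_0|\ge1-\tau$. Thus, for large $M$, every such $f$ has at least half of its energy on $Q$ in the layer $Q\setminus Q(2\sqrt M)$. This layer has volume $O(M^{d-1/2})$.

Let $f_1,\dots,f_n$ be an orthonormal basis, in $L^2(Q)$, of the space of these functions. Bessel's inequality gives $\sum_i|f_i(t)|^2\le|[R-\varepsilon]|/M^d=O(1)$. Integration over the layer yields $n=O(M^{d-1/2})$. ∎

### B. Necessary Conditions

When $\kappa<1$, the outputs are never independent. Indeed, $p_2y_1$ and $p_1y_2$ both agree with $p_1p_2x$ on the band $(1-\kappa)K$. This redundancy accounts for the correction terms in Theorem 1(b).

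**Proposition 2.** *If $R$ is achievable, then $R^d\le L$ and $R\le1+\kappa$. Moreover,*
$$R^d\le 2-(1-\kappa)^d\quad\text{if }L=2,\ \kappa<1,$$
$$R^d\le3-3(1-\kappa)^d\quad\text{if }L=3,\ \tfrac12\le\kappa<1 .$$

*Proof.* Let $(a,b,c)=(1+\varepsilon,\kappa+\varepsilon,R-\varepsilon)$. By Proposition 1, the maximal rank of $G_\beta(a,b,c)$ is $|[c]|-o(M^d)$ along a sequence $M\to\infty$. We bound this rank from above. Each claim then follows from (1) on letting $\varepsilon\to0$.

The matrix has $L|[a]|$ rows, and its columns outside $[a+b]$ vanish. This gives the first two claims.

Let $\kappa<1$, so that $a-b=1-\kappa>0$. Any $w_1,\dots,w_L\in\mathbb C^{[a]}$ with $\sum_\ell w_\ell*\beta_\ell=0$ form a linear relation among the rows. If $L=2$ and $\beta\ne0$, the pairs $(\beta_2*g,-\beta_1*g)$ with $g\in\mathbb C^{[a-b]}$ form a space of relations of dimension $|[a-b]|$. So the rank is at most $2|[a]|-|[a-b]|$.

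If $L=3$, each $g\in(\mathbb C^{[a-b]})^3$ gives the relation $w=\beta\times g$, where the cross product is formed with convolution as multiplication. We claim that $g\mapsto\beta\times g$ is injective for some $\beta$. Since $\kappa\ge\frac12$, we have $b>a-b$, so for large $M$ there is a point $\zeta\in[b]\setminus[a-b]$. Let $\beta_1,\beta_2$ be the unit impulses at $\zeta,-\zeta$. If $\beta\times g=0$, then $g_1$ is the translate of $g_2$ by $2\zeta$. As $2\zeta\notin[a-b]-[a-b]$, both vanish. Then $\beta_1*g_3=\beta_3*g_1=0$, which proves the claim.

This injectivity and maximal rank of $G_\beta$ are nonempty Zariski open conditions, so some $\beta$ satisfies both. The maximal rank is therefore at most $3|[a]|-3|[a-b]|$. ∎

Proposition 2 contains all upper bounds in Theorem 1. Equality for $L=1$ follows by taking $p_1=1$.

## IV. Recovery Algorithm

Admissibility permits a kernel of small relative dimension. An arbitrarily small margin removes this kernel, because one invisible signal would produce many others by modulation.

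**Proposition 3.** *Suppose that $(a,b,c)$ is admissible, with $a<1$, $b\le\kappa$ and $c>R$. Then $R$ is achievable, and the conclusion of Theorem 1(c) holds for $R$.*

*Proof.* We may take $b=\kappa$. Choose $\delta>0$ with $a+\delta<1$ and $c-\delta>R$. By (1), there are arbitrarily large $M$ with $\nu_M(a,b,c)<|[\delta]|$. For such an $M$, let $\beta$ attain this nullity, and put $G=G_\beta(a+\delta,b,c-\delta)$.

Suppose that $0\ne u\in\ker G$. The translates $u(\cdot+\zeta)$, $\zeta\in[\delta]$, are supported in $[c]$ and lie in $\ker G_\beta(a,b,c)$. Their leading indices are distinct, so they are independent. This contradicts the choice of $M$. Hence $G$ is injective.

Some maximal minor of $G$ is thus a nonzero polynomial in $\beta$. Real mixers correspond to the real subspace $\beta_\ell(-\gamma)=\overline{\beta_\ell(\gamma)}$, whose complexification is the whole coefficient space. The minor is therefore nonzero almost everywhere on this subspace. The open subset where $\beta_\ell(0)>\sum_{\gamma\ne0}|\beta_\ell(\gamma)|$ for all $\ell$ consists of strictly positive mixers.

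It remains to derive (2) from the injectivity of $G$. For $x\in PW(RK)$ and $\theta\in[0,1)^d$, put $u_\theta(\xi)=\hat x((\xi+\theta)/M)$. If $M$ is large, then $u_\theta$ is supported in $[c-\delta]$, and the frequencies $(\eta+\theta)/M$, $\eta\in[a+\delta]$, lie in a fixed compact subset of the interior of $K$. By (3),
$$\Big(\hat y_\ell\big(\tfrac{\eta+\theta}{M}\big)\Big)_{\ell,\ \eta\in[a+\delta]}=G\,u_\theta .\tag{6}$$
Taking squared norms and integrating over $\theta$ gives (2) with $\alpha=\sigma_{\min}(G)^2$. ∎

Equation (6) is also the reconstruction method. One left inverse of $G$, independent of $\theta$, maps the output spectra to $\hat x$. Only frequencies strictly inside $K$ are used. Hence Theorem 1 remains true for any bounded transfer function that vanishes outside $K$ and is continuous and nonzero in its interior, such as that of an ideal circular lens.

*Proof of Theorem 1(c).* Choose an achievable $R'>R$. By Proposition 1, $(1+\varepsilon,\kappa+\varepsilon,R'-\varepsilon)$ is admissible. Multiply this triple by $\min\{1/(1+2\varepsilon),\kappa/(\kappa+\varepsilon)\}$. For small $\varepsilon$, Proposition 3 applies to the result. ∎

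## V. Preprocessing With Many Mixers

We now treat $L\ge2^d$. For $u\in\mathbb C^{[a+b]}$, consider the multilevel Hankel matrix
$$H(u)=\big(u(\eta+\gamma)\big)_{\eta\in[a],\,\gamma\in[b]} .$$
By (4), $u$ is invisible exactly when $H(u)\beta_\ell=0$ for all $\ell$. If $H(u)$ has rank $\rho$, this imposes $L\rho$ conditions on the mixers. We will show that there are too few signals of rank $\rho$ to produce a large kernel.

We first need a lattice form of the Brunn–Minkowski inequality. Its proof is the known compression argument; see Green and Tao [14].

**Lemma 1.** *If $A,B\subset\mathbb Z^d$ are nonempty and each lies in a translate of $\{0,\dots,N-1\}^d$, then*
$$|A+B|\ge\big(|A|^{1/d}+|B|^{1/d}\big)^d-d(2N)^{d-1}.$$

*Proof.* Translate both sets into $\{0,\dots,N-1\}^d$. Let $C_i$ replace the intersection of a set with each line in the $i$th coordinate direction by the initial segment $\{0,1,\dots\}$ of the same size. Nonempty finite sets $U,V\subset\mathbb Z$ satisfy $|U+V|\ge|U|+|V|-1$. Hence $C_iA+C_iB\subset C_i(A+B)$, and compressing both sets does not increase $|A+B|$.

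A compression that changes a set lowers the sum of all its coordinates. After finitely many steps we may therefore assume that $A$ and $B$ are down-sets in $\mathbb N_0^d$. Then $D=A+B$ is a down-set as well. The Brunn–Minkowski inequality for $A+[0,1]^d$ and $B+[0,1]^d$ gives
$$|D+\{0,1\}^d|\ge\big(|A|^{1/d}+|B|^{1/d}\big)^d .$$
At most $d(2N)^{d-1}$ points of $D+\{0,1\}^d$ have a zero coordinate. Subtracting $(1,\dots,1)$ maps the others injectively into $D$. ∎

The next lemma combines the classical description of tangent spaces to Hankel rank loci [15] with the use of leading indices to estimate products of subspaces, as in [16].

**Lemma 2.** *Let $b=\lambda a$ with $\lambda\ge1$, and let $X_\rho$ be the set of $u\in\mathbb C^{[a+b]}$ for which $H(u)$ has rank $\rho$. Whenever $X_\rho$ is nonempty,*
$$\dim X_\rho\le(1+\lambda)^d\rho+O(M^{d-1}),$$
*uniformly in $\rho$.*

*Proof.* The set $X_\rho$ is locally closed in the Zariski topology. Choose a point $u$ near which it is a complex manifold of dimension $\dim X_\rho$. Let $u(s)$ be a holomorphic curve in $X_\rho$ with $u(0)=u$ and tangent $u'$.

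Suppose that $w^TH(u)=0$ and $H(u)v=0$. Since the rank is constant, $v$ extends to a holomorphic family with $H(u(s))v(s)=0$. Differentiating at $s=0$ and multiplying by $w^T$ gives
$$0=w^TH(u')v=\sum_{\xi\in[a+b]}(w*v)(\xi)\,u'(\xi).\tag{7}$$

Let $A\subset[a]$ and $B\subset[b]$ be the sets of leading indices of the left and right kernels of $H(u)$. Then $|A|=|[a]|-\rho$ and $|B|=|[b]|-\rho$. Every point of $A+B$ is the leading index of some $w*v$. Thus (7) contains at least $|A+B|$ independent equations, and
$$\dim X_\rho\le|[a+b]|-|A+B|.\tag{8}$$

We claim that
$$|A+B|\ge(1+\lambda)^d|A|-O(M^{d-1}).\tag{9}$$
This is trivial if $A$ is empty. Otherwise $B$ is nonempty too. By (1) and $\lambda\ge1$, we have $|B|\ge\lambda^d|A|-O(M^{d-1})$. Hence $k=\min\{|A|,\lambda^{-d}|B|\}$ is at least $|A|-O(M^{d-1})$. Lemma 1 gives $|A+B|\ge(1+\lambda)^dk-O(M^{d-1})$, which proves (9).

Finally, $|[a+b]|=(1+\lambda)^d|[a]|+O(M^{d-1})$. Inserting this and (9) into (8) proves the lemma. ∎

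**Proposition 4.** *The triple $(a,b,c)$ is admissible in each of the following cases:*

*(i) $b\ge a$, $c=a+b$ and $L\ge(c/a)^d$;*

*(ii) $b<a$, $c<a+b$ and $L\ge2^d$.*

*Proof.* (i) Consider the algebraic set
$$\mathcal I=\{(\beta,u):H(u)\beta_\ell=0\text{ for }1\le\ell\le L\}.$$
Its part over $X_\rho$ has dimension $\dim X_\rho+L(|[b]|-\rho)$. By Lemma 2 and the assumption on $L$,
$$\dim\mathcal I\le L|[b]|+O(M^{d-1}).$$
Over the Zariski open set of those $\beta$ that minimize the nullity, $\mathcal I$ is a vector bundle of total dimension $L|[b]|+\nu_M(a,b,c)$. Hence $\nu_M(a,b,c)=O(M^{d-1})$.

(ii) Choose $b_1$ with $bc/(a+b)<b_1<b$. For $\omega\in cK$, the point $z=\frac{a-b}{a+b}\omega$ is interior to $(a-b)K$, and $\omega-z$ is interior to $2b_1K$. By compactness, $cK$ is covered by finitely many sets $z_i+2b_1K$, $1\le i\le J$, with each $z_i$ interior to $(a-b)K$.

Let $\zeta_i$ be a lattice point nearest to $Mz_i$. For large $M$ we have $\zeta_i\in[a-b]$, and the sets $\zeta_i+[2b]$ cover $[c]$. If $u\in\ker G_\beta(a,b,c)$, then the restriction of $u(\cdot+\zeta_i)$ to $[2b]$ lies in $\ker G_\beta(b,b,2b)$. These $J$ restrictions determine $u$. By (i),
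$$\nu_M(a,b,c)\le J\,\nu_M(b,b,2b)=O(M^{d-1}).\qquad∎$$

*Proof of Theorem 1(a).* Let $L\ge2^d$ and $R<R_0=\min\{L^{1/d},1+\kappa\}$. Choose $a<1$ with $R_0a>R$. If $\kappa\ge1$, then $R_0\ge2$, and $(a,(R_0-1)a,R_0a)$ is admissible by (i). If $\kappa<1$, then $(a,\kappa a,c)$ is admissible by (ii) for $R<c<(1+\kappa)a$. In both cases Proposition 3 shows that $R$ is achievable. ∎

## VI. Preprocessing With Two or Three Mixers

In this section $d=2$. With fewer than four channels, part of the reachable band $(1+\kappa)K$ may have to be given up. We must show that the whole loss can be placed in an outer ring.

### A. Reduction to Polynomials

Let $\mathcal P_s\subset\mathbb C[X,Y]$ be the span of the monomials of degree at most $s$, and let $\mathcal N_t$ be the span of those of degree greater than $t$. We separate the passband into sectors by a degeneration with a convex weight, a device familiar from interpolation problems [17].

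**Proposition 5.** *Suppose that for all large integers $m$ there are $f_1,\dots,f_L\in\mathcal P_{bm}$ such that*
$$f_1\mathcal P_{am}+\dots+f_L\mathcal P_{am}+\mathcal N_{cm}\ \text{ has codimension }o(m^2)\text{ in }\mathbb C[X,Y].\tag{10}$$
*Then $(a',b',c)$ is admissible for every symmetric convex body $K\subset\mathbb R^2$ and all $a'>a$, $b'>b$.*

*Proof.* Choose $\varepsilon>0$ with $(1+\varepsilon)a<a'$ and $(1+\varepsilon)b<b'$. Choose a convex polygon $K_0$ with rational vertices and $K\subset K_0\subset(1+\varepsilon)K$. Write its vertices in cyclic order as $v_i/q$, with $v_i\in\mathbb Z^2$, and put $M=qm$.

Let $\psi(z)=\min\{r\ge0:z\in rqK_0\}$. This function is the maximum of finitely many linear forms, one for each edge. On the open cone $\sigma_i$ spanned by $v_i,v_{i+1}$, only the $i$th form attains the maximum. Consequently, for $\eta\in\sigma_i$ and $\gamma\in\sigma_k$,
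$$\psi(\eta)+\psi(\gamma)-\psi(\eta+\gamma)\ge0,\quad\text{with equality exactly when }i=k.\tag{11}$$

Let $E_i$ be the finite set of lattice points in $(0,1]v_i+(0,1]v_{i+1}$. For each $i$, each $e\in E_i$ and integers $r,s\ge0$, we use

- the rows $\eta=e+rv_i+sv_{i+1}$ with $r+s\le am$;
- the harmonics $\gamma=(r+1)v_i+(s+1)v_{i+1}$ with $r+s\le bm$;
- the columns $\xi=e+(r+1)v_i+(s+1)v_{i+1}$ with $r+s\le cm$.

For large $m$, these rows lie in $[a']$ and these harmonics lie in $[b']$. The columns include all but $O(m)$ points of $[c]$, since the omitted points are within a bounded distance of the rays through the $v_i$.

For $\tau>0$, let $\beta_\ell(\gamma)$ be $\tau^{\psi(\gamma)}$ times the coefficient of $X^rY^s$ in $f_\ell$. Set all other coefficients to zero. In the matrix $(\beta_\ell(\xi-\eta))$, multiply row $(\ell,\eta)$ by $\tau^{\psi(\eta)}$ and column $\xi$ by $\tau^{-\psi(\xi)}$. This does not change the rank.

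By (11), the rescaled matrix converges as $\tau\to0$ to a block diagonal matrix, with one block for each pair $(i,e)$. The rows of each block are the coefficient vectors of the polynomials $X^rY^sf_\ell$, $r+s\le am$, truncated at degree $cm$. The nullity of a block is therefore the codimension in (10).

The number of blocks does not depend on $m$, so the limit has nullity $o(m^2)$. For small $\tau>0$ the nullity is no larger. Including the omitted columns adds at most $O(m)$. Thus $\nu_M(a',b',c)=o(M^2)$ along $M=qm$. ∎

### B. Two Channels

Here the first polynomial is constant and the second is a product of binomials. Each binomial moves a ring of monomials outward while making it thinner, so that its area is nearly preserved. Treating one factor at a time is in the spirit of the Horace method [18].

**Proposition 6.** *If $0<b<a<c$ and $c^2<2a^2-(a-b)^2$, then (10) holds with $L=2$.*

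*Proof.* Put $W(s,t)=\mathbb C[X,Y]/(\mathcal P_s+\mathcal N_t)$. Let $n$ be a prime and let $1\le\mu<n$ be an integer. Multiplication by $X^n-Y^\mu$ induces a linear map
$$W(s-n,t-\mu)\longrightarrow W(s,t).\tag{12}$$
We first show that its cokernel has dimension at most $2n^2$ when $\mu t\le ns$.

Give $X^iY^k$ the weight $w=\mu i+nk$. Since $\mu$ and $n$ are coprime, all monomials of one weight are congruent modulo $X^n-Y^\mu$. Among them is one with $i<n$, whose degree is less than $w/n+n$. There is also one with $k<\mu$, whose degree is greater than $w/\mu-n$. The first lies in $\mathcal P_s$ if $w\le ns-n^2$. The second lies in $\mathcal N_t$ if $w\ge ns+n^2$. So the cokernel is spanned by at most $2n^2$ monomials, as claimed.

Now fix a prime $n\ge c/(a-b)$ so large that
$$c^2-a^2+(a-b)^2+2bc/n<a^2.\tag{13}$$
Let $I=\lfloor bm/n\rfloor$, $s_0=am$ and $t_0=cm$. For $0\le i<I$ define
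$$\mu_i=\lfloor ns_i/t_i\rfloor,\qquad s_{i+1}=s_i-n,\qquad t_{i+1}=t_i-\mu_i .$$
By induction, $(a-b)m\le s_i<t_i\le cm$ and $1\le\mu_i<n$. Also $0\le ns_i-\mu_it_i<t_i$, so
$$(t_{i+1}^2-s_{i+1}^2)-(t_i^2-s_i^2)=2(ns_i-\mu_it_i)+\mu_i^2-n^2\le2cm .$$
Summing over $i$ gives
$$t_I^2\le s_I^2+(c^2-a^2+2bc/n)\,m^2 .$$
Since $s_I\le(a-b)m+n$, (13) implies $t_I\le am$ for large $m$. Hence $\mathcal P_{am}$ maps onto $W(s_I,t_I)$.

Take $f_1=1$ and $f_2=\prod_{i<I}(X^n-Y^{\mu_i})$, which has degree $nI\le bm$. Multiplication by $f_2$ from $W(s_I,t_I)$ to $W(am,cm)$ is a composition of $I$ maps of the form (12). Its cokernel therefore has dimension at most $2n^2I=O(m)$. This cokernel is the quotient of $\mathbb C[X,Y]$ by the space in (10). ∎

### C. Three Channels

For three channels we give the polynomials common zeros, chosen so that these zeros account for the entire loss. The construction starts from a grid, in the manner of the Cayley–Bacharach theorem [19], and then moves the zeros into general position.

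**Proposition 7.** *If $0<b\le a$, $c>0$ and $c^2<(a+b)^2-(2b-a)_+^2$, then (10) holds with $L=3$, and the codimension can be taken to be zero.*

*Proof.* We say that a space of polynomials *interpolates* on a finite set if it takes arbitrary values there. If $D\subset\mathbb N_0^2$ is a finite down-set, the polynomials $\binom Xi\binom Yk$, $(i,k)\in D$, have a unitriangular evaluation matrix on $D$. Hence $\mathcal P_s$ interpolates on $D$ whenever $i+k\le s$ throughout $D$.

Put $A=\lfloor am\rfloor$ and $B=\lfloor bm\rfloor$. Let $\Lambda=\{0,\dots,B-1\}^2$ and $Z=\{(i,k)\in\Lambda:i+k>A\}$. The map $(i,k)\mapsto(B-1-i,B-1-k)$ takes $Z$ onto the possibly empty down-set $\{i+k\le2B-3-A\}$. Thus $\mathcal P_B$ interpolates on $Z$, and
$$z:=|Z|=\tfrac12(2b-a)_+^2m^2+O(m).$$

Consider the following elements of $\mathcal P_B$, where an empty product equals one:
$$f_1=\prod_{i=0}^{B-1}(X-i),\qquad f_2=\prod_{k=0}^{B-1}(Y-k),\qquad f_3=\prod_{k=A+1}^{2B-2}(X+Y-k).$$
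All three vanish on $Z$, and $f_3$ vanishes nowhere on the down-set $\Lambda\setminus Z$.

Let $F\in\mathcal P_{A+B}$ vanish on $Z$. Interpolation on $\Lambda\setminus Z$ gives $w_3\in\mathcal P_A$ with $F=f_3w_3$ on $\Lambda$. Division by $f_1$ and $f_2$ gives
$$F-f_3w_3=f_1w_1+f_2w_2+r,$$
where $w_1,w_2\in\mathcal P_A$ and $r$ has degree less than $B$ in each variable. Since $r$ vanishes on $\Lambda$, it is zero. Thus these polynomials have the property

(P1) $\ \sum_\ell f_\ell\mathcal P_A$ has codimension at most $z$ in $\mathcal P_{A+B}$.

We now vary the zeros. The $z$-tuples of points of $\mathbb C^2$ on which $\mathcal P_B$ interpolates form a nonempty Zariski open set. The data consisting of such a tuple and three polynomials in $\mathcal P_B$ vanishing on it form a vector bundle over this set, and hence an irreducible variety. We have shown that (P1) defines a nonempty Zariski open subset of it. Consider also the property

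(P2) $\ \mathcal N_{cm}\cap\mathcal P_{A+B}$ interpolates on the tuple.

This space has dimension $\frac12((a+b)^2-c^2)m^2+O(m)$, which exceeds $z$ for large $m$. A space of functions of dimension at least $z$ interpolates on some $z$ points. So (P2) also defines a nonempty Zariski open subset.

Choose data with both properties. The polynomials in $\mathcal P_{A+B}$ that vanish on the tuple form a subspace of codimension $z$. It contains $\sum_\ell f_\ell\mathcal P_A$, and by (P1) the two are equal. By (P2), adding $\mathcal N_{cm}\cap\mathcal P_{A+B}$ gives all of $\mathcal P_{A+B}$. Since $cm\le A+B$ for large $m$, the space in (10) is $\mathbb C[X,Y]$. ∎

*Proof of Theorem 1(b).* Proposition 2 gives the upper bounds. Let $R$ be below the stated value. That value exceeds one, so we may assume $R>1$. Put $\kappa_0=\min\{\kappa,1\}$. The squares of the stated values are
$$2-(1-\kappa_0)^2\quad\text{for }L=2,\qquad(1+\kappa_0)^2-(2\kappa_0-1)_+^2\quad\text{for }L=3 .$$
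By continuity, we can choose $a<1$ close to $1$, $b<\min\{a,\kappa\}$ close to $\kappa_0$, and $c>R$ so that Proposition 6 or 7 applies. Proposition 5 gives an admissible triple $(a',b',c)$ with $a'<1$ and $b'\le\kappa$. By Proposition 3, $R$ is achievable. ∎

## VII. Conclusions and Open Problems

For symmetric convex passbands, we determined the resolution limit of a bank of bandlimited mixers in one and two dimensions, and in every dimension when $L\ge2^d$. With that many channels, only the mixer bandwidth and the count of degrees of freedom matter. With two or three planar channels, the redundancy between outputs is the only further obstruction. Complex or nonperiodic mixers give no larger limit than positive periodic ones.

Our results do not give the limit in general for $d\ge3$ and $2\le L<2^d$, and they do not say when $R=R^*$ is itself achievable. They also do not address the problem posed in [1] for non-bandlimited generators at the critical cutoff. The question of most practical interest concerns noise, since our proofs may use long periods and give no useful estimate of $\alpha$.

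**Problem 1.** Let $K$ be the unit disk and $\kappa=1$. Can four mixers with $0\le p_\ell\le1$ satisfy (2) for $R=2-\delta$, with $\alpha$ bounded below by a fixed power of $\delta$ as $\delta\to0$?

## References

[1] Y. C. Eldar and V. Pohl, "Recovering signals from lowpass data," arXiv:0907.3576, 2009.

[2] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[3] M. G. L. Gustafsson, "Surpassing the lateral resolution limit by a factor of two using structured illumination microscopy," *J. Microsc.*, vol. 198, 2000.

[4] W. Lukosz, "Optical systems with resolving powers exceeding the classical limit," *J. Opt. Soc. Am.*, vol. 56, 1966.

[5] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[6] P. Liu and H. Ammari, "An operator theory for analyzing the resolution of multi-illumination imaging modalities," arXiv:2302.01033, 2023.

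[7] F. Orieux, E. Sepulveda, V. Loriette, B. Dubertret, and J.-C. Olivo-Marin, "Bayesian estimation for optimized structured illumination microscopy," *IEEE Trans. Image Process.*, vol. 21, 2012.

[8] F. Ströhl and C. F. Kaminski, "Speed limits of structured illumination microscopy," *Opt. Lett.*, vol. 42, pp. 2511–2514, 2017.

[9] A. Lal *et al.*, "A frequency domain SIM reconstruction algorithm using reduced number of images," *IEEE Trans. Image Process.*, vol. 27, 2018.

[10] R. Fröberg, "An inequality for Hilbert series of graded algebras," *Math. Scand.*, vol. 56, pp. 117–144, 1985.

[11] D. J. Anick, "Thin algebras of embedding dimension three," *J. Algebra*, vol. 100, pp. 235–259, 1986.

[12] G. Nenashev, "A note on Fröberg's conjecture for forms of equal degrees," arXiv:1512.04324, 2015.

[13] M. Boij, E. Dannetun, and S. Lundqvist, "Independence of generic forms and the Fröberg conjecture," arXiv:2605.03872, 2026.

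[14] B. Green and T. Tao, "Compressions, convex geometry and the Freiman–Bilu theorem," *Q. J. Math.*, vol. 57, 2006.

[15] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*, Lecture Notes in Math. 1721. Springer, 1999.

[16] K. Kaveh and A. G. Khovanskii, "Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory," *Ann. of Math.*, vol. 176, 2012.

[17] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra*, vol. 212, 2008.

[18] A. Hirschowitz, "La méthode d'Horace pour l'interpolation à plusieurs variables," *Manuscripta Math.*, vol. 50, 1985.

[19] D. Eisenbud, M. Green, and J. Harris, "Cayley–Bacharach theorems and conjectures," *Bull. Amer. Math. Soc.*, vol. 33, 1996.
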